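# Quantizing Channels with the Precision-Recall Divergence: Sharp Bounds for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ take $K$ values and let $Y$ be an observation with $I(X;Y)=\beta$. How much of this information survives when $Y$ is quantized to $M$ levels? Bhatt, Nazer, Ordentlich and Polyanskiy showed that roughly $(\ln(K/\beta))^{\eta(K-1)}$ levels keep a fraction $\eta$. They left open whether the power of the logarithm must grow with $K$. We show that one logarithm suffices for every $K$, and we determine the whole trade-off. Put $\Delta=(1+M/\ln(e+1/\beta))^{-2/(K-1)}$. For all $K,M\ge2$ and $\beta\le1/400$, the worst-case fraction lost is of order $\Delta$ and the worst-case fraction kept is of order $1-\Delta$, with absolute constants. We also determine the worst-case additive loss, the degrading cost of polar coding, up to absolute constants. The quantizers are built from the decomposition of the Kullback–Leibler divergence into Precision-Recall divergences.

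## 1 Introduction

Many systems replace a rich observation by one of finitely many labels. Receivers digitise channel outputs, and polar code constructions merge output symbols (Tal and Vardy, 2013). Evaluations of generative models cluster samples before comparing distributions (Sajjadi et al., 2018; Pillutla et al., 2023). In each case, the label should keep what the observation says about a hidden variable.

Let the hidden variable $X$ take at most $K$ values, and let the observation $Y$ be mapped to $M$ levels. When $I(X;Y)$ is small, a small additive loss can wipe it out, so a relative guarantee is needed.

**Question 1.** *What fraction of $I(X;Y)$ can $M$ levels always keep?*

For the additive loss, the power of $M$ is known when $K$ is fixed. The known prefactors, however, differ by a power of $K$.

**Question 2.** *How many nats can be lost, as a joint function of $K$ and $M$?*

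We answer both questions up to absolute constants. Write
$$L=\ln\Big(e+\frac1{I(X;Y)}\Big),\qquad \Delta=\Big(1+\frac ML\Big)^{-2/(K-1)}. \tag{1}$$

- We show that $(C/\varepsilon)^{(K-1)/2}L$ levels keep a fraction $1-\varepsilon$ (Corollary 5.2). The logarithm $L$ appears to the first power for every alphabet.
- We show that the worst-case fractions lost and kept are of order $\Delta$ and $1-\Delta$ when $I(X;Y)\le 1/400$ (Theorem 6.2).
- We show that the worst-case additive loss is of order $-\ln(1-M^{-2/(K-1)})$ for all $K,M\geq 2$ (Theorem 6.3).

Our starting point is the work of Verine et al. (2023) on training generative models. They write an $f$-divergence as a weighted sum of Precision-Recall (PR) divergences, and they fit a discriminator for one divergence in order to control another. We treat a quantizer as a discriminator with finitely many values and use their approach in two ways.

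- We design the quantizer for a divergence that keeps only part of the weighted sum. Its likelihood ratios are capped, so they span few scales.
- If the information lies in the discarded part, we merge values of $X$. This shifts the PR curve into the retained range, and the smaller alphabet pays for what is lost.

**Notation:** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Unmarked norms are Euclidean. Square roots of vectors are taken coordinatewise.

## 2 Related works

The closest work is Bhatt et al. (2021), who posed Question 1. For binary $X$ they proved that order $L$ levels are necessary and sufficient to keep a constant fraction, using likelihood-ratio thresholds. For larger alphabets they reduce to binary problems and take a product of quantizers, which multiplies the logarithms. They conjectured that order $L^{K-1}$ levels are needed to keep some fixed fraction. Corollary 5.2 refutes this. Related reverse data-processing inequalities for two distributions appear in Pensia et al. (2024).

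For Question 2, Tal (2017) proved a lower bound of order $K^{-1}M^{-2/(K-1)}$. Kartowsky and Tal (2019) matched the power of $M$. The reduction to binary problems gives a prefactor of order $K$ when $M\ge2^{K-1}$ (Bhatt et al., 2021; Ordentlich and Tal, 2021). These earlier statements, including the conjecture, are recalled from memory and up to constants. We know of no later improvement, and no proof below depends on them.

Several ingredients are classical. Integral representations of $f$-divergences predate their PR interpretation (Liese and Vajda, 2006; Reid and Williamson, 2011). The Bregman form of quantization loss appears in Banerjee et al. (2005). Encoding the size of a vector separately from its shape is gain–shape quantization (Sabin and Gray, 1984). Related coverings are studied by Tang (2022) and Compton et al. (2026). Our worst-case channel spreads its information evenly over scales, as the binary example of Bhatt et al. does.

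## 3 Background

### 3.1 Preliminaries on quantizers

Let $\pi_x>0$ be the probability of $X=x$, and let $P_x$ be the law of $Y$ given $X=x$. The observation space is an arbitrary measurable space. Put $Q=\sum_x\pi_xP_x$ and $r_x=dP_x/dQ$, choosing versions with $\sum_x\pi_xr_x=1$ everywhere. The posterior of $X$ is the vector $U=(\pi_xr_x(Y))_x$. We assume that
$$I:=I(X;Y)=\sum_x\pi_x\,\mathrm{KL}(P_x\Vert Q)>0.$$

An $M$-level quantizer is a measurable map $q$ with at most $M$ values. For $Z=q(Y)$ and $\bar U=\mathbb E[U\mid Z]$,
$$I(X;Z)=\mathbb E\,\mathrm{KL}(\bar U\Vert\pi),\qquad I-I(X;Z)=\mathbb E\,\mathrm{KL}(U\Vert\bar U). \tag{2}$$
Let $I_M$ be the supremum of $I(X;Z)$ over $M$-level quantizers. Our two questions concern
$$\rho(K,M,\beta)=\inf_{I(X;Y)=\beta}\frac{I_M}{I},\qquad \delta(K,M)=\sup\,(I-I_M).$$
Both extrema range over pairs in which $X$ takes at most $K$ values.

### 3.2 Precision-Recall divergences

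For $r=dP/dQ$, the PR-divergence of Verine et al. (2023) is
$$D_{\lambda\text{-PR}}(P\Vert Q)=\mathbb E_Q\max(\lambda r,1)-\max(\lambda,1).$$
We index it by the threshold $t=1/\lambda$ and set
$$H_x(t)=t\,D_{(1/t)\text{-PR}}(P_x\Vert Q)=\begin{cases}\mathbb E(t-r_x)_+,&t<1,\\ \mathbb E(r_x-t)_+,&t\ge1.\end{cases}$$
The KL divergence weights the PR-divergences by $\lambda^{-2}$:
$$\mathrm{KL}(P_x\Vert Q)=\int_0^\infty D_{\lambda\text{-PR}}(P_x\Vert Q)\,\frac{d\lambda}{\lambda^2}=\int_0^\infty H_x(t)\,\frac{dt}t. \tag{3}$$

## 4 Mutual information as a sum of PR-divergences

In this section we truncate (3), and then show how to move information into the retained range.

### 4.1 Truncated information as an $f$-divergence

**Definition 4.1 (Truncated information).** For $T\in[1,\infty]$ and a set $A$ of values of $X$, let
$$f_T(u)=\int_1^u(u-t)\mathbf 1_{t\le T}\,\frac{dt}t,\qquad J_T(A)=\sum_{x\in A}\pi_x\,\mathbb Ef_T(r_x).$$
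We write $J_T$ when $A$ is the whole alphabet.

The function $f_T$ is convex and nonnegative. It equals $f_\infty(u)=u\ln u-u+1$ up to $T$ and continues linearly afterwards. Tonelli's theorem gives
$$\mathbb Ef_T(r_x)=\int_0^TH_x(t)\,\frac{dt}t ,$$
which for $T=\infty$ proves (3). In particular $J_\infty=I$.

The error of a discriminator is an expected Bregman divergence. For $f_T$, this gives the following bound.

**Proposition 4.2 (Error of a finite-valued discriminator).** *Let $Z=q(Y)$ be a quantizer output and put $u_x=\pi_x\min(r_x,T)$ for $x\in A$. Suppose each $v_x$ is a positive function of $Z$ with $v_x\ge u_x$. Then*
$$I(X;Z)\ge J_T(A)-2\,\mathbb E\Vert\sqrt v-\sqrt u\Vert^2 .$$

### 4.2 Relation between merged inputs and PR-divergences

The measure $dt/t$ in (3) is invariant under dilation. Merging inputs of similar probability acts on the thresholds like a dilation.

**Proposition 4.3 (Merging shifts the PR curve).** *Partition the alphabet into groups and let $X'$ be the group of $X$. For $\gamma\ge1$, let $R$ be a set of symbols $x$ whose group has probability at most $\gamma\pi_x$. The truncated information $J'_T$ of $(X',Y)$ satisfies*
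$$J'_T\ge\sum_{x\in R}\pi_x\int_\gamma^{\gamma T}H_x(t)\,\frac{dt}t .$$

## 5 Optimising the quantizer

### 5.1 Using one scale for all inputs

A product of binary quantizers records a scale for each likelihood ratio. Algorithm 1 records one scale for the whole vector.

> **Algorithm 1: Quantization**
>
> **Input:** a set $A$ with $J_T(A)>0$, a truncation $T$, an accuracy $\varepsilon\in(0,1]$, an observation $y$.
>
> 1. Set $u_x=\pi_x\min(r_x(y),T)$ and $S=\sum_{x\in A}(\sqrt{u_x}-\sqrt{\pi_x})^2$.
> 2. Find the least integer $i\ge0$ with $S\le2^iJ_T(A)$.
> 3. Set $h=\sqrt{\varepsilon2^iJ_T(A)/(6|A|)}$.
> 4. Set $z_x=\lfloor(\sqrt{u_x}-\sqrt{\pi_x})/h\rfloor+1$ for $x\in A$.
>
> **Output:** $Z=(i,z)$.

**Theorem 5.1 (Guarantee for Algorithm 1).** *The output satisfies $I(X;Z)\ge(1-\varepsilon)J_T(A)$. With $k=|A|$, it takes at most*
$$\Big(\frac C\varepsilon\Big)^{k/2}\ln\Big(e+\frac{\min\{1,T\pi(A)\}}{J_T(A)}\Big)$$
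*values. If $A$ is the whole alphabet and $T=\infty$, the exponent $k/2$ can be replaced by $(k-1)/2$.*

**Corollary 5.2 (Fraction lost).** *For every pair $(X,Y)$ and every $\varepsilon\in(0,1]$, at most $(C/\varepsilon)^{(K-1)/2}L$ levels suffice to keep $(1-\varepsilon)I$. Moreover, $I-I_M\le C\Delta I$ for every $M\geq2$.*

### 5.2 Choosing the truncation

Corollary 5.2 is informative once $M/L$ is exponential in $K$. With fewer levels, we run Algorithm 1 on the most informative inputs only.

**Proposition 5.3 (Quantizing a subset of inputs).** *Suppose $J_T>0$ and put $\ell=\ln(e+\min\{K,T\}/J_T)$. For $M\ge2$,*
$$I_M\ge c\,J_T\min\Big\{1,\frac{\ln(1+M/\ell)}K\Big\}.$$

Taking $T=\infty$ leaves an unwanted $\ln K$ in $\ell$. A constant $T$ removes it, but may discard most of the information. Proposition 4.3 resolves this conflict.

**Theorem 5.4 (Fraction kept).** *For every pair $(X,Y)$ and every $M\ge2$,*
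$$I_M\ge c\,I\min\Big\{1,\frac{\ln(1+M/L)}K\Big\}.$$

## 6 Worst-case channels

A single channel shows that both guarantees are tight for all $M$ at once.

**Theorem 6.1 (A channel with many scales).** *For $K\ge2$ and $0<\beta\le1/400$, there is a pair with $X$ uniform on $K$ values and $I=\beta$ such that, for every $M\ge2$,*
$$I-I_M\ge c\,\Delta I,\qquad I_M\le C\,I\,\frac{\ln(1+M/L)}K .$$

Since $1-e^{-y}\asymp\min(1,y)$, we have $1-\Delta\asymp\min\{1,\ln(1+M/L)/K\}$. Corollary 5.2, Theorem 5.4, Theorem 6.1 and the bound $I_M\le I$ therefore answer Question 1.

**Theorem 6.2 (Information distillation).** *For all $K,M\ge2$ and $0<\beta\le1/400$, with $\Delta$ evaluated at $I=\beta$,*
$$\rho(K,M,\beta)\asymp1-\Delta,\qquad 1-\rho(K,M,\beta)\asymp\Delta .$$

In particular, for $\varepsilon$ below an absolute constant, the worst-case number of levels needed to keep a fraction $1-\varepsilon$ lies between $(c/\varepsilon)^{(K-1)/2}L$ and $(C/\varepsilon)^{(K-1)/2}L$.

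The same rounding and the same channel, with a short extra argument for small $M$, answer Question 2.

**Theorem 6.3 (Degrading cost).** *For all $K,M\ge2$,*
$$\delta(K,M)\asymp\ln\frac1{1-M^{-2/(K-1)}} .$$

For $M\ge2^{K-1}$ the cost is thus of order $M^{-2/(K-1)}$, with no factor depending on $K$. Restricting to finite output alphabets does not change $\delta$, because a fine quantization of $Y$ nearly preserves $I$ and cannot increase $I_M$.

## 7 Conclusion

Up to absolute constants, the worst-case relative loss is the distortion of a $(K-1)$-dimensional Gaussian source encoded with $\ln(1+M/L)$ nats. Weak dependence between $X$ and $Y$ costs one factor $L$ in the number of levels, whatever the alphabet. We have not optimised the constants. The quantizer guarantees hold for every value of $I(X;Y)$, while the matching relative converse is proved for $I(X;Y)\le1/400$.

## Appendix A

We use two elementary facts. A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume at most $(t\sqrt{2\pi e})^n$. Also, for $w\ge0$ and $b\ge1$,
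$$\ln(1+w/b)\ge\max\Big\{\frac{\ln(1+w)}b,\ \ln(1+w)-\ln b\Big\}. \tag{4}$$

### A.1 Proof of Proposition 4.2

Fix $x\in A$ and write $r=r_x$, $\bar r=\mathbb E[r\mid Z]$ and $w=v_x/\pi_x$. Since $f_\infty\ge f_T$, $f_T$ is convex and $w$ is a function of $Z$,
$$\mathbb Ef_\infty(\bar r)\ge\mathbb E\big[f_T(w)+f_T'(w)(\bar r-w)\big]=\mathbb E\big[f_T(w)+f_T'(w)(r-w)\big].$$
The last integrand falls short of $f_T(r)$ by the Bregman divergence
$$\int_r^w(t-r)\mathbf 1_{t\le T}\,\frac{dt}t .$$
If $r>T$, then $w\ge T$ and this integral vanishes. If $r\le T$, then $w\ge r$, and the substitution $t=s^2$ bounds it by
$$\int_{\sqrt r}^{\sqrt w}\frac{2(s-\sqrt r)(s+\sqrt r)}s\,ds\le2(\sqrt w-\sqrt r)^2 .$$
Multiply by $\pi_x$ and sum over $A$. The claim follows because $I(X;Z)=\sum_x\pi_x\mathbb Ef_\infty(\bar r_x)$ is a sum of nonnegative terms. ∎

### A.2 Proof of Proposition 4.3

A group $G$ has likelihood ratio $\sum_{x\in G}\pi_xr_x/\pi(G)$ with respect to the same $Q$. For nonnegative numbers, $(\sum_xa_x-b)_+\ge\sum_x(a_x-b)_+$. Hence, for $t\ge1$,
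$$\pi(G)H_G(t)\ge\sum_{x\in G}\mathbb E\big(\pi_xr_x-t\pi(G)\big)_+\ge\sum_{x\in G\cap R}\pi_xH_x(\gamma t).$$
Sum over the groups and integrate over $[1,T]$ against $dt/t$. ∎

### A.3 Proof of Theorem 5.1

We first count the outcomes of the rounding step.

**Lemma A.1.** *Let $p\in\mathbb R_+^k$, $s>0$, $\eta\in(0,1]$ and $h=\sqrt{\eta s/k}$. For $u\in\mathbb R_+^k$ with $\Vert\sqrt u-\sqrt p\Vert^2\le s$, set*
$$z_x=\lfloor(\sqrt{u_x}-\sqrt{p_x})/h\rfloor+1,\qquad v_x=(\sqrt{p_x}+hz_x)^2 .$$
*Then $v_x>u_x$ for all $x$, and $\Vert\sqrt v-\sqrt u\Vert^2\le\eta s$. The vector $z$ takes at most $(C_0/\eta)^{k/2}$ values, where $C_0\ge1$ is absolute. If $k\ge2$ and $u$ is restricted to probability vectors, it takes at most $(C_0/\eta)^{(k-1)/2}$ values.*

*Proof.* We have $\sqrt{u_x}<\sqrt{p_x}+hz_x\le\sqrt{u_x}+h$, which gives the claims on $v$. Also $\Vert z\Vert\le\sqrt s/h+\sqrt k\le2\sqrt{k/\eta}$.

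Unit cubes centred at the points of $\mathbb Z^n$ of norm at most $t\sqrt n$ lie in a ball of radius $(t+\frac12)\sqrt n$. There are thus at most $((t+\frac12)\sqrt{2\pi e})^n$ such points. Taking $n=k$ proves the first count.

For probability vectors, fix the index $x^*$ of a largest coordinate, in one of $k$ ways. The other coordinates of $z$ take at most $(C/\eta)^{(k-1)/2}$ values, by the same count with $n=k-1$ and $t=2\sqrt{2/\eta}$. If $u$ and $u'$ share $x^*$ and these coordinates, then
$$|u_{x^*}-u'_{x^*}|\le h\sum_{x\ne x^*}\big(\sqrt{u_x}+\sqrt{u'_x}\big)\le2h\sqrt k .$$
Both $u_{x^*}$ and $u'_{x^*}$ are at least $1/k$, so their square roots differ by at most $hk$. This leaves at most $k+1$ values for $z_{x^*}$. Finally, $k(k+1)\le6^{k-1}$. ∎

Now write $J=J_T(A)$. The inequality $\ln\sqrt w\ge1-1/\sqrt w$ gives $f_\infty(w)\ge(\sqrt w-1)^2$. Since $f_T(r)\ge f_\infty(\min(r,T))$, we get $\mathbb ES\le J$.

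Algorithm 1 applies Lemma A.1 with $p=(\pi_x)_{x\in A}$, $s=2^iJ$ and $\eta=\varepsilon/6$. The resulting $v$ is a function of $Z$. Minimality of $i$ gives $s\le J+2S$, so
$$2\,\mathbb E\Vert\sqrt v-\sqrt u\Vert^2\le\frac\varepsilon3\,(J+2\,\mathbb ES)\le\varepsilon J .$$
Proposition 4.2 gives the information bound.

For the number of levels, note that $S\le\sum_{x\in A}(u_x+\pi_x)\le2$ and $S\le T\pi(A)$. Hence $i$ takes at most $C\ln(e+\min\{1,T\pi(A)\}/J)$ values. Lemma A.1 counts the vectors $z$ for each $i$. If $A$ is the whole alphabet and $T=\infty$, then $u=U$ is a probability vector, and $k\geq2$ because $I>0$. ∎

### A.4 Proof of Corollary 5.2

The first claim is the last case of Theorem 5.1. Call its constant $C_1\ge1$.

If $M<L$, then $\Delta\ge1/4$ and the second claim is trivial. Otherwise put $\varepsilon=C_1(M/L)^{-2/(K-1)}$, so that $\varepsilon\le4C_1\Delta$. The bound $I-I_M\le\varepsilon I$ follows from the first claim when $\varepsilon\le1$, and is trivial when $\varepsilon>1$. ∎

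### A.5 Proof of Proposition 5.3

Write $J=J_T$ and $G=\{x:\mathbb Ef_T(r_x)\ge J/2\}$. Symbols outside $G$ contribute at most $J/2$, so $J_T(G)\ge J/2$.

For $1\le k\le K$, let $A$ consist of the $\min(k,|G|)$ symbols of $G$ with the largest contributions $\pi_x\mathbb Ef_T(r_x)$. Then
$$J_T(A)\ge\frac{kJ}{2K},\qquad J_T(A)\ge\frac{\pi(A)J}2,\qquad\text{so}\qquad\frac{\min\{1,T\pi(A)\}}{J_T(A)}\le\frac{2\min\{K,T\}}J .$$
Theorem 5.1 with $\varepsilon=1/2$ gives a quantizer with at most $B^k\ell$ levels that keeps $kJ/(4K)$. Here $B\ge2$ is an absolute constant.

If $M\ge B\ell$, take $k=\min\{K,\lfloor\log_B(M/\ell)\rfloor\}$. This is at least $c\min\{K,\ln(1+M/\ell)\}$, as required.

If $M<B\ell$, take $k=1$. By (2), $I(X;Z)$ is a sum of nonnegative contributions, one for each level. Keep the $M-1$ largest and merge any remaining levels. This preserves a fraction at least
$$\frac{M-1}{B\ell}\ge\frac{\ln(1+M/\ell)}{2B}$$
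of $I(X;Z)\ge J/(4K)$. ∎

### A.6 Proof of Theorem 5.4

Put $a=\ln(1+M/L)$, and note that $L\ge1$. Apply Proposition 5.3 with $T=\infty$, for which $\ell\le L+\ln K\le KL$.

- If $I\le1/K$, then $\ell\le2L$, and (4) gives $\ln(1+M/\ell)\ge a/2$.
- If $a\ge2\ln K$, then (4) gives $\ln(1+M/\ell)\ge a-\ln K\ge a/2$.

The theorem follows in both cases. From now on, assume $I>1/K$ and $a<2\ln K$.

**Choosing a range of thresholds.** Split (3) as $I=\sum_{j\ge0}\mu_j$, where $\mu_0=J_{16}$ and
$$\mu_j=\sum_x\pi_x\int_{16^j}^{16^{j+1}}H_x(t)\,\frac{dt}t\qquad(j\ge1).$$
Some $j$ satisfies $\mu_j\ge2^{-j-1}I$. If $j=0$, Proposition 5.3 with $T=16$ has $J_T\ge I/2$ and $\ell\le5L$, and (4) finishes the proof.

Suppose $j\ge1$ and put $\gamma=16^j$. For $t\ge1$ we have $H_x(t)\le1$, and $H_x(t)=0$ once $t\ge1/\pi_x$. Therefore
$$\pi_xH_x(t)\le\min(\pi_x,1/t). \tag{5}$$
It follows that $2^{-j-1}/K<\mu_j\le K/\gamma$, so $8^j<2K^2$. In particular,
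$$2^j\le2K^{2/3},\qquad j\le C\ln K. \tag{6}$$

**Merging the inputs.** Put all symbols with $\pi_x<\tau:=2^{-j}/(12K^2)$ into one group. By (5), they contribute at most $K\tau\ln16\le2^{-j-2}I$ to $\mu_j$.

Sort the remaining symbols into dyadic classes $\pi_x\in(2^{-i-1},2^{-i}]$. By (6), at most $C\ln K$ classes occur. Split each class into groups of size $\gamma/2$, with at most one smaller group. Each of these symbols $x$ then lies in a group of probability at most $\gamma\pi_x$.

The merged variable $X'$ takes $K'$ values. The construction and Proposition 4.3 give
$$K'\le2K/\gamma+C\ln K,\qquad J'_{16}\ge2^{-j-2}I .$$

**Quantizing for the merged input.** Apply Proposition 5.3 to $(X',Y)$ with $T=16$. Its parameter satisfies $\ell\le L+(j+6)\ln2\le6jL$. Since $I(X;Z)\ge I(X';Z)$, inequality (4) yields
$$I_M\ge c\,I\min\Big\{2^{-j},\ \frac a{j2^jK'}\Big\}.$$
By (6) and $a<2\ln K$,
$$2^ja\le4K^{2/3}\ln K\le CK,\qquad j2^jK'\le2Kj8^{-j}+CK^{2/3}\ln^2K\le CK .$$
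Both terms of the minimum are therefore at least $ca/K$. ∎

### A.7 Proof of Theorem 6.1

**The shape.** Put $d=K-1$. Let $\zeta$ be uniform on $[-1,1]^K$, and let $\xi$ be its orthogonal projection onto the hyperplane $\{\sum_xw_x=0\}$. Then
$$\mathbb E\xi=0,\qquad\Vert\xi\Vert_\infty\le2,\qquad\Vert\xi\Vert\le\sqrt{2d},\qquad\mathbb E\Vert\xi\Vert^2=d/3 .$$
Chords of the cube have length at most $2\sqrt K$. The density of $\xi$ on the hyperplane is thus at most $2^{-d}\sqrt K\le2^{-d/2}$. Since $\sqrt{\pi e}<3$, every $w$ in the hyperplane satisfies
$$\Pr\big(\Vert\xi-w\Vert\le t\sqrt d\big)\le(3t)^d. \tag{7}$$

Let $E$ be an event of probability $a>0$ and put $w=\mathbb E[\xi\mid E]$. Jensen's inequality and Hoeffding's lemma, applied to $\langle w,\xi\rangle=\langle w,\zeta\rangle$, give
$$e^{\Vert w\Vert^2}\le\mathbb E\big[e^{\langle w,\xi\rangle}\mid E\big]\le e^{\Vert w\Vert^2/2}/a .$$
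Hence
$$\Vert\mathbb E[\xi\mathbf 1_E]\Vert\le a\sqrt{2\ln(1/a)}. \tag{8}$$

**The channel.** Let $n=\lfloor\log_4(1/(96\beta))\rfloor$. Then $n\ge1$ and $n\asymp\ln(e+1/\beta)$. For $0\le j<n$, set
$$p_j=\frac{3\cdot4^j}{4^n-1},\qquad\sigma_j=2^{-j-2},\qquad\kappa=p_j\sigma_j^2=\frac3{16(4^n-1)} .$$
Draw $N$ with law $(p_j)$, independently of $\xi$. Let $Y=(N,\xi)$ and $W=\sigma_N\xi$, and define $\Pr(X=x\mid Y)=(1+W_x)/K$. Since $\mathbb EW=0$, the variable $X$ is uniform.

We have $\Vert W\Vert_\infty\le1/2$, and $f_\infty''\in[2/3,2]$ on $[1/2,3/2]$. For zero-sum vectors $w,w'\in[-\frac12,\frac12]^K$, Taylor's theorem gives
$$\frac{\Vert w-w'\Vert^2}{3K}\le\mathrm{KL}\Big(\frac{1+w}K\,\Big\Vert\,\frac{1+w'}K\Big)\le\frac{\Vert w-w'\Vert^2}K. \tag{9}$$
Since $\mathbb E\Vert W\Vert^2=n\kappa d/3$, it follows that
$$\beta\le\frac{4^{-n}}{96}\le\frac{n\kappa d}{9K}\le I\le\frac{n\kappa d}{3K}. \tag{10}$$
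Fix an $M$-level quantizer with output $Z$ and centroids $w_z=\mathbb E[W\mid Z=z]$.

**The information lost.** Say that $z$ *serves* scale $j$ if $\sqrt d/24\le\Vert w_z\Vert/\sigma_j\le2\sqrt d$. Let $M_j$ be the number of levels serving $j$. A level serves at most six scales, so $\sum_jM_j\le6M$.

Put $t_j=(1+M_j)^{-1/d}/24$. By (7), the following both hold with probability at least $1-\frac14-\frac18>\frac12$:

- $\Vert\xi\Vert>\sqrt d/12$;
- $\Vert\xi-w_z/\sigma_j\Vert>t_j\sqrt d$ for every $z$ serving $j$.

On this event, a level that does not serve $j$ has $\Vert\xi-w_z/\sigma_j\Vert\ge\sqrt d/24\ge t_j\sqrt d$, by the triangle inequality. Using (2) and (9), then Jensen's inequality and (10),
$$I-I(X;Z)\ge\frac{\kappa d}{6K}\sum_jt_j^2\ge\frac I{1152}\Big(1+\frac{6M}n\Big)^{-2/d}. \tag{11}$$

**The information kept.** Let $\psi(a)=a\ln(e/a)$. This function is increasing and concave on $[0,1]$. For $a,\theta\in[0,1]$ it satisfies $\psi(\theta a)\le\psi(\theta)\psi(a)\le2\sqrt\theta\,\psi(a)$.

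Fix a level $z$ of probability $m>0$, and put
$$a_j=\Pr(Z=z\mid N=j),\qquad a_z^*=\max_ja_j,\qquad\theta_j=\frac m{p_ja_z^*} .$$
Since $m=\sum_jp_ja_j$, we have $p_ja_j/m\le\min(1,1/\theta_j)$ and $a_j\le a_z^*\min(1,\theta_j)$. Applying (8) at each scale gives
$$\sqrt m\,\Vert w_z\Vert\le\sqrt{2\kappa}\sum_j\sqrt{\frac{p_ja_j}m\,\psi(a_j)}\le\sqrt{2\kappa\,\psi(a_z^*)}\,\Big(\sum_{\theta_j\ge1}\theta_j^{-1/2}+\sqrt2\sum_{\theta_j<1}\theta_j^{1/4}\Big).$$
The $\theta_j$ form a geometric sequence with ratio $1/4$, so the bracket is less than $7$. Thus $m\Vert w_z\Vert^2\le98\,\kappa\,\psi(a_z^*)$.

Each $a_z^*$ is at most $1$, and $\sum_za_z^*\le\sum_j\sum_z\Pr(Z=z\mid N=j)=n$. By concavity and monotonicity,
$$\sum_z\psi(a_z^*)\le M\,\psi\big(\min(1,n/M)\big)\le2n\ln(1+M/n).$$
With (2), (9) and (10), this gives
$$I(X;Z)\le\frac{196\,\kappa n}K\ln(1+M/n)\le C\,I\,\frac{\ln(1+M/n)}d. \tag{12}$$

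**Reducing the information to $\beta$.** Erase $Y$ independently with probability $1-\beta/I$. The mutual information becomes $\beta$. The erasure indicator is independent of $X$, so conditioning on it shows that the new value of $I_M$ is at most $\beta/I$ times the old one. Hence (11) and (12) hold for the new pair.

Finally, $n\asymp L$, $d\asymp K$ and $2/d\le2$. Together with (4), these let us replace $n$ by $L$ at the cost of absolute constants. ∎

### A.8 Proof of Theorem 6.3

Put $m=\ln M$, $y=2m/(K-1)$ and $g=-\ln(1-e^{-y})$. We must show that $\delta\asymp g$. We use
$$\max\{e^{-y},\ln(1/y)\}\le g\le\min\Big\{\frac{e^{-y}}{1-e^{-y}},\ \ln(1+1/y)\Big\}. \tag{13}$$

**Upper bound.** Suppose first that $y\ge\ln C_0$. Apply Lemma A.1 to $u=U$ with $p=\pi$, $s=2$ and $\eta=C_0e^{-y}$. This uses at most $M$ levels. By Proposition 4.2 with $T=\infty$, it loses at most $4C_0e^{-y}\le Cg$.

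Now suppose that $y<\ln C_0$, and put $s=\min\{K,\lfloor m^2/(4K)\rfloor\}$. If $s\ge1$, let $Z=(\lfloor sU_x\rfloor)_x$. Its coordinates sum to at most $s$, so its number of values is at most
$$\binom{K+s}s\le\big(e(1+K/s)\big)^s\le e^{2\sqrt{sK}}\le M .$$
The numbers $V_x=(Z_x+1)/(s+K)$ sum to at most $1$ and satisfy $U_x/V_x\le1+K/s$. Gibbs' inequality gives
$$I-I(X;Z)=H(X\mid Z)-H(X\mid Y)\le\mathbb E\sum_xU_x\ln\frac{U_x}{V_x}\le\ln(1+K/s).$$
If $s=0$, the loss is at most $\ln K\le\ln(4K^2/m^2)$. In both cases,
$$\delta\le\ln(2+8K^2/m^2)\le\ln(2+128/y^2)\le Cg ,$$
where the last step uses (13) and $y<\ln C_0$.

**Lower bound.** Theorem 6.1 with $\beta=1/400$ gives $\delta\ge ce^{-y}$, because then $1+M/L\le M$. By (13), this is at least $cg$ when $y\ge e^{-2}$.

For $y<e^{-2}$, put $s=\lceil m\rceil\le2m$. Let $Y=(Y_1,\dots,Y_s)$ have independent coordinates, each uniform on $K$ values. Let $X=Y_N$ for an independent uniform index $N$. Then $X$ is uniform and independent of $N$, and $I\ge\ln(K/s)$. Every $M$-level quantizer satisfies
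$$I(X;Z)\le I(X;Z\mid N)=\frac1s\sum_{j=1}^sI(Y_j;Z)\le\frac{I(Y;Z)}s\le\frac ms\le1 .$$
Hence $\delta\ge\ln(K/s)-1\ge\ln(1/y)-1$. By (13) and $y<e^{-2}$, this is at least $g/4$. ∎
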